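\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3.1cm]{geometry}
\usepackage{algorithm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\allowdisplaybreaks

\title{Sharp Regret Bounds for Polynomial-Time Learning\\ with a Pool of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction with $n$ experts when the comparator uses an unknown pool of $m$ of them on $S$ segments. The segments are either separate tasks or hidden stretches of one stream. The minimax regret $\mathcal R^*$ is attained by an exponential-time algorithm, and known efficient algorithms exceed it. We determine the best regret attainable in polynomial time, up to a vanishing amount per segment, when $m$ and $n/m$ grow and $S$ is proportional to $m\log(n/m)$. It equals $\mathcal R^*+(\varphi+o(1))S$ for an explicit $\varphi>0$. The upper bound is unconditional and takes $O(n)$ operations per round. The lower bound has the same constant and holds for every polynomial-time learner, assuming that random constraint satisfaction problems are hard to refute.
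\end{abstract}

\section{INTRODUCTION}

A forecaster who runs for a long time often meets the same few situations again and again. A server, for instance, may alternate between a handful of workloads, each suited to one caching rule out of thousands. Finding the useful rules is expensive, but it should be paid for only once. Afterwards it should be enough to recognize which of them applies.

There are two classical models of this situation. In \emph{tracking with long-term memory}, also called Freund's problem, the comparator switches $k$ times in $T$ rounds within a pool of $m$ out of $n$ experts \citep{BW02}. In \emph{multitask learning with expert advice}, the comparator assigns a member of the pool to each of $s$ tasks \citep{ABR07}. In both models the minimax regret $\mathcal R^*$ is the logarithm of the number of comparators. It is attained by averaging over all of them, which takes exponential time.

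Efficient algorithms for tracking were given by \citet{BW02}, \citet{KAW12}, \citet{ZLDW19} and \citet{RH21}. The best of these bounds exceed $\mathcal R^*$ by about $\log(eT/k)$ per switch, so the switching times are paid for twice. \citet{RH21} list this gap as an open problem. For multitask learning, the best bounds exceed $\mathcal R^*$ by about $1$ per task \citep{KAW12,HPT20}. The published hardness results concern particular computations, namely finding the best comparator \citep{BW02} and evaluating the ideal weights \citep{ABR07}. They leave open whether some other efficient algorithm attains $\mathcal R^*$. \citet{ABH26} prove a computational lower bound for a version of Freund's problem in online convex optimization, which does not cover a finite list of experts.

We identify how much of each gap is due to computation. Let $S$ be the number of segments of the comparator, and suppose that $m\log(n/m)/S\to a$. Let $\alpha$ be the limit of $k/T$ for tracking, and put $\alpha=1$ for multitask learning. Under a hypothesis on random constraint satisfaction problems, the best polynomial-time regret is $\mathcal R^*+(\varphi(a,\alpha)+o(1))S$, where
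\begin{equation}\label{eq:intro}
\varphi(a,\alpha)=\frac{\theta}{1+\theta}+\log\frac{1+\theta}{1+\alpha\theta}
\qquad\text{and $\theta>0$ solves}\qquad
\frac{\log(1+\alpha\theta)}{\alpha}-\frac{\theta}{1+\theta}=a .
\end{equation}
This function stays bounded as $\alpha\to0$, so the second payment for the switching times can be avoided. It is also strictly positive, so no efficient algorithm is minimax optimal in either model.

The main result is the lower bound, Theorem~\ref{thm:lower}. As in \citet{DLS14}, we turn a learner into a procedure that refutes random instances. Such reductions usually lose constant factors. Ours can afford to lose only an arbitrarily small constant per segment, although each segment contributes about $\log m$ or more to the regret.

Section~\ref{sec:problem} defines the game. Section~\ref{sec:alg} gives the algorithm and its regret bound, and Section~\ref{sec:lower} states the hypothesis and the lower bound. Section~\ref{sec:app} combines them for the two models. The longer proofs are in Appendices~\ref{app:proofs} and~\ref{app:lower}.

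\section{PROBLEM}\label{sec:problem}

We use the protocol of \citet{HPT20}, which contains both models, with the mix loss. Logarithms are natural, $H$ is the binary entropy, and $[n]=\{1,\dots,n\}$.

There are $n$ experts, $s$ tasks and $T$ rounds. Round $t$ belongs to task $\tau_t\in[s]$. The sequence $(\tau_t)$ is fixed, and every task occurs in it. In round $t$:
\begin{itemize}
\item the learner announces a probability vector $w_t$ on $[n]$;
\item a vector of likelihoods $x_t\in[0,\infty)^n$ is revealed;
\item the learner loses $-\log\langle w_t,x_t\rangle$, and expert $i$ loses $-\log x_t(i)$.
\end{itemize}
This is also the game of portfolio selection. An upper bound for it applies to every $\eta$-mixable loss after division by $\eta$ \citep{Vovk98}.

A \emph{path} is a sequence $(i_1,\dots,i_T)$ of experts. It makes a \emph{switch} whenever it uses different experts in two successive rounds of the same task. Let $\mathcal C$ be the set of paths with at most $m$ distinct experts and at most $k$ switches. Such a path has at most $S:=s+k$ constant \emph{segments}. The regret of a learner is
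\[
\mathcal R=\sup\ \E\sum_{t=1}^T\log\frac{x_t(i_t)}{\langle w_t,x_t\rangle},
\]
where the supremum is over all sequences $(x_t)$ and all paths in $\mathcal C$ of finite loss. The expectation is over the learner's coins, if it has any. We write $\mathcal R^*$ for the infimum of $\mathcal R$ over all learners. A learner runs in \emph{polynomial time} if, on rational inputs, it outputs rational vectors $w_t$ in time polynomial in $n$, $T$ and the length of the input.

Put $\kappa=k/(T-s)$, with $\kappa=0$ if $k=0$. We assume throughout that $2\le m<n$ and $\kappa\le1-1/m$. Define
\[
A=m\log\frac nm,\qquad
\mathcal I=A+s\log m+k\log(m-1)+(T-s)H(\kappa).
\]
The term $A$ is the cost of naming the pool. The rest of $\mathcal I$ is the Fixed Share bound of \citet{HW98} for a learner who knows the pool. The following two cases are the ones of interest.

\begin{exm}[Tracking]\label{ex:track}
Here $s=1$ and $S=k+1$. The learner is not told where the segments begin.
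\end{exm}

\begin{exm}[Multitask learning]\label{ex:multi}
Here $k=0$ and $S=s$. The segments are the tasks, which may be interleaved in any way.
\end{exm}

\begin{prop}\label{prop:minimax}
We have $\mathcal R^*=\log|\mathcal C|$. In both examples, if $S\ge m$, then $|\mathcal R^*-\mathcal I|\le m+\log T$.
\end{prop}

This is a standard counting argument, recalled in Appendix~\ref{app:proofs}.

\section{ALGORITHM}\label{sec:alg}

\subsection{Clipped Specialists}

Algorithm~\ref{alg:main} keeps a long-term weight $\pi(i)$ for each expert. It also keeps a short-term weight $z_\tau(i)$ for each expert and task, which decides what share of $\pi(i)$ takes part in the prediction.

\begin{algorithm}[t]
\caption{Clipped specialists}\label{alg:main}
\begin{description}
\item[Input] A parameter $\theta>0$. Put
\[
\zl=\frac{\kappa}{(m-1)(1+\theta)},\qquad \zu=\frac{1-\kappa}{1+\kappa\theta},\qquad z_0=\frac1{m(1+\theta)} .
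\]
\item[Start] Set $\pi(i)=1/n$ and $z_\tau(i)=z_0$ for all $i$ and $\tau$.
\item[Loop] For $t=1,\dots,T$, with $z$ standing for $z_{\tau_t}$:
\begin{description}
\item[i] Announce $w_t(i)\propto\pi(i)\,\dfrac{\theta z(i)}{1+\theta z(i)}$.
\item[ii] Observe $x_t$ and put $y(i)=z(i)\,x_t(i)/\langle w_t,x_t\rangle$.
\item[iii] Update
\[
\pi(i)\leftarrow\pi(i)\,\frac{1+\theta y(i)}{1+\theta z(i)},\qquad\text{then}\qquad
z(i)\leftarrow\min\{\zu,\max\{\zl,y(i)\}\}.
\]
\end{description}
\end{description}
\end{algorithm}

The prediction and the update of $\pi$ are the specialist rule of \citet{FSSW97}, in the form used by \citet{KAW12} and \citet{HPT20}. Clipping from below appears in \citet{HW01} and \citet{RH21}. The difference here is the clipping from above. At most a fraction $\theta/(1+\theta)$ of an expert's weight is ever at stake, so its past gains survive the end of its segment. Related devices are the damped update of \citet{OLL17} and the insurance strategies of \citet{Dawid11}.

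\subsection{Bounding the Regret}

For $\alpha\in[0,1]$ and $\theta>0$ define
\[
\lambda_\alpha(\theta)=\frac{\log(1+\alpha\theta)}{\alpha},\qquad
c_\alpha(\theta)=1+\log(1+\theta)-\Big(\alpha+\frac1\theta\Big)\lambda_\alpha(\theta),
\]
with $\lambda_0(\theta)=\theta$ by continuity.

\begin{thm}\label{thm:upper}
For every $\theta>0$, Algorithm~\ref{alg:main} satisfies
\[
\mathcal R\le\mathcal I+\frac A\theta+s\,c_1(\theta)+k\,c_\kappa(\theta).
\]
\end{thm}

See Appendix~\ref{app:proofs} for the proof. The surcharge for a new task is that of a switch at rate $1$, which explains the convention $\alpha=1$ in~\eqref{eq:intro}. As $\theta\to\infty$, the surcharges tend to $1$ per task and $\log(e/\kappa)$ per switch. These are, up to $O(1/m)$, the surcharges of \citet{KAW12} and \citet{HPT20}. A finite $\theta$ does better.

\begin{cor}\label{cor:sqrt}
With $\theta=\sqrt{A/S}$, Algorithm~\ref{alg:main} satisfies $\mathcal R\le\mathcal I+2\sqrt{AS}$.
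\end{cor}

\begin{proof}
Since $(1+1/u)\log(1+u)\ge1$ for $u>0$, we have $c_\alpha(\theta)\le\log(1+\theta)\le\theta$.
\end{proof}

\subsection{The Optimal Tuning}

For $a>0$ define
\[
\varphi(a,\alpha)=\inf_{\theta>0}\Big\{\frac a\theta+c_\alpha(\theta)\Big\},\qquad
D_\alpha(\theta)=\lambda_\alpha(\theta)-\frac{\theta}{1+\theta}.
\]

\begin{lem}\label{lem:phi}
The function $D_\alpha$ increases strictly from $0$ to $\infty$. The infimum is attained at the solution $\theta^*$ of $D_\alpha(\theta^*)=a$, and its value is given by~\eqref{eq:intro}. Moreover,
\begin{equation}\label{eq:aphi}
a+\varphi(a,\alpha)=\log(1+\theta^*)+(1-\alpha)\lambda_\alpha(\theta^*).
\end{equation}
\end{lem}

\begin{proof}
Differentiation gives $D_\alpha'(\theta)=(1+\alpha\theta)^{-1}-(1+\theta)^{-2}>0$ and $c_\alpha'(\theta)=D_\alpha(\theta)/\theta^2$. Hence $a/\theta+c_\alpha(\theta)$ has derivative $(D_\alpha(\theta)-a)/\theta^2$. Both formulas follow by substituting $a=D_\alpha(\theta^*)$.
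\end{proof}

\section{LOWER BOUND}\label{sec:lower}

\subsection{Random Constraint Satisfaction}

Let $\Omega=\mathbb F_2^\nu$. A predicate $\Pi\subseteq\Omega^p$ is \emph{$\ell$-wise uniform} if it supports a distribution under which any $\ell$ coordinates are independent and uniform. A \emph{literal} is a pair $(v,\zeta)\in[V]\times\Omega$. Under an assignment $\omega\in\Omega^V$ it has the value $\omega_v+\zeta$. A \emph{constraint} is a $p$-tuple of literals, and it is satisfied if the tuple of their values lies in $\Pi$. An \emph{instance of density $\Delta$} is a list of $\Delta V$ constraints. In a \emph{random} instance, all literals are independent and uniform.

A test \emph{$\varepsilon$-refutes} $\Pi$ at density $\Delta$ if it has two properties:
\begin{itemize}
\item on every instance in which some assignment satisfies at least a fraction $1-\varepsilon$ of the constraints, it accepts with probability at least $2/3$;
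\item it accepts a random instance with probability at most $1/3$.
\end{itemize}

\begin{asm}\label{asm:csp}
For every $\nu$ there is an $\ell$ with the following property. For every $\ell$-wise uniform predicate $\Pi$ over $\mathbb F_2^\nu$ and all constants $\varepsilon>0$ and $\Delta\in\mathbb N$, no family of randomized circuits of size polynomial in $V$ can $\varepsilon$-refute $\Pi$ at density $\Delta$ for infinitely many $V$.
\end{asm}

Hypotheses of this type originate with \citet{Feige02}. For Boolean variables and $\ell=2$, hardness was conjectured by \citet{BKS13}. We need larger constant alphabets, but we allow $\ell$ to grow with the alphabet. We use circuits to avoid computability conditions on $n$, $S$ and $T$.

Boolean problems also give evidence for larger alphabets. Suppose that the assumption fails for some $\nu$. By reading Boolean variables $\nu$ at a time, one could then refute $\ell$-wise uniform Boolean predicates with $O(V^\nu)$ constraints, for arbitrarily large $\ell$. Known algorithms need about $V^{(\ell+1)/2}$ constraints or more \citep{AOW15}, and polynomial-size sum-of-squares relaxations provably need that many \citep{KMOW17}.

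\subsection{Bounding the Regret of Efficient Learners}

Let $m\to\infty$, with the other parameters depending on $m$ in such a way that
\begin{equation}\label{eq:regime}
n/m\to\infty,\qquad nT\le m^{O(1)},\qquad A/S\to a\in(0,\infty).
\end{equation}
For tracking, we also assume that $k/T\to\alpha\in[0,1)$. For multitask learning, we put $\alpha=1$. These conditions imply $S/m\to\infty$, so $\mathcal R^*=\mathcal I+o(S)$ by Proposition~\ref{prop:minimax}.

\begin{thm}\label{thm:lower}
Suppose that Assumption~\ref{asm:csp} holds. In both examples, under~\eqref{eq:regime}, every polynomial-time learner satisfies
\[
\liminf_{m\to\infty}\frac{\mathcal R-\mathcal R^*}{S}\ge\varphi(a,\alpha).
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}, and we describe only its plan here. We build experts that turn on and off at random. Compared with a member of a true pool, each turns on too rarely and turns off too soon, by amounts governed by $\theta$. An expert's likelihood is zero when it is off, and is scaled to have conditional mean at most one. So no learner can make its wealth $\prod_t\langle w_t,x_t\rangle$ grow. A pool whose members were on in succession would, however, gain about $\mathcal R^*+\varphi S$ in logarithmic wealth. A learner with smaller regret therefore certifies that no such pool exists.

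It remains to show that this is hard to certify. The divergence between the true and the distorted behaviour is $D_\alpha(\theta)$ per segment. When $D_\alpha(\theta)<a$, there are enough candidates for each place in the pool that some mixture of them has all the $\ell$-wise marginals of a true member. This gives an $\ell$-wise uniform predicate. The threshold $D_\alpha(\theta)=a$ is the equation that tunes the algorithm in Lemma~\ref{lem:phi}, and this is why the two bounds meet.

\section{APPLICATIONS}\label{sec:app}

In this section Assumption~\ref{asm:csp} and condition~\eqref{eq:regime} are in force. We call a regret \emph{optimal in polynomial time} if Algorithm~\ref{alg:main} attains it and no polynomial-time learner improves on it by $\Omega(S)$.

\subsection{Tracking with Long-Term Memory}

\begin{cor}
If $k/T\to\alpha\in[0,1)$, the optimal regret in polynomial time for Example~\ref{ex:track} is $\mathcal R^*+(\varphi(a,\alpha)+o(1))k$. For $\alpha=0$ it equals
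\[
m\log\frac nm+k\log\frac{emT}{k}+k\Big(\frac{\theta}{1+\theta}+\log(1+\theta)+o(1)\Big),\qquad
\theta=\frac{a+\sqrt{a^2+4a}}2 .
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\theta=\theta^*$, note that $c_\kappa(\theta^*)\to c_\alpha(\theta^*)$, and use Theorem~\ref{thm:lower}. For the last formula, $D_0(\theta)=\theta^2/(1+\theta)$.
\end{proof}

For example, if switches are rare and $k\sim m\log(n/m)$, then polynomial time costs $1.580\ldots$ nats per switch. The surcharge $\log(eT/k)$ of earlier bounds is unbounded in this case. As $a\to0$ we have $\varphi(a,\alpha)\sim\sqrt{2(2-\alpha)a}$. Hence neither the square root nor the constant $2$ in Corollary~\ref{cor:sqrt} can be improved by any polynomial-time learner.

\subsection{Multitask Learning}

\begin{cor}
The optimal regret in polynomial time for Example~\ref{ex:multi} is
\[
m\log\frac nm+s\log m+(1-u+o(1))\,s,
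\]
where $u\in(0,1)$ solves $u-1-\log u=a$.
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $k=0$, and put $u=1/(1+\theta^*)$.
\end{proof}

Thus the ideal bound of \citet{ABR07} cannot be attained efficiently, even if the tasks arrive one after another. The conclusion covers randomized learners, and so it includes every polynomial-time method that approximates the ideal weights by sampling. For $a=1$ the price is $0.841\ldots$ nats per task.

\section{CONCLUDING REMARKS}

We have computed the cost per segment of requiring polynomial time, for both classical models of learning with a pool of experts. A linear-time algorithm pays exactly this cost, so under Assumption~\ref{asm:csp} a larger polynomial running time saves only $o(S)$.

The upper bound holds for all values of the parameters. The lower bound has three limitations. It is conditional, and we do not know how to derive it from the hardness of a single predicate such as noisy parity. It concerns the mix loss, and a particular loss on binary outcomes may be easier. It also keeps $a$ fixed. Finding the exact price when $A/S$ tends quickly to zero or to infinity appears to require predicates whose size grows with $m$.

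\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2007)]{ABR07}
J.~Abernethy, P.~Bartlett and A.~Rakhlin. Multitask learning with expert advice. \emph{COLT}, 2007.

\bibitem[Allen et~al.(2015)]{AOW15}
S.~Allen, R.~O'Donnell and D.~Witmer. How to refute a random CSP. \emph{FOCS}, 2015.

\bibitem[Assos et~al.(2026)]{ABH26}
A.~Assos, A.~Brahmbhatt and E.~Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

\bibitem[Austrin and H{\aa}stad(2011)]{AH11}
P.~Austrin and J.~H{\aa}stad. Randomly supported independence and resistance. \emph{SIAM Journal on Computing}, 40(1), 2011.

\bibitem[Barak et~al.(2013)]{BKS13}
B.~Barak, G.~Kindler and D.~Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. \emph{ITCS}, 2013.

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.

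\bibitem[Bousquet and Warmuth(2002)]{BW02}
O.~Bousquet and M.~Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3:363--396, 2002.

\bibitem[Daniely et~al.(2014)]{DLS14}
A.~Daniely, N.~Linial and S.~Shalev-Shwartz. From average case complexity to improper learning complexity. \emph{STOC}, 2014.

\bibitem[Dawid et~al.(2011)]{Dawid11}
A.~P. Dawid, S.~de~Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin and V.~Vovk. Insuring against loss of evidence in game-theoretic probability. \emph{Statistics and Probability Letters}, 81(1), 2011.

\bibitem[Feige(2002)]{Feige02}
U.~Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.

\bibitem[Freund et~al.(1997)]{FSSW97}
Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.

\bibitem[Herbster et~al.(2020)]{HPT20}
M.~Herbster, S.~Pasteris and L.~Tse. Online multitask learning with long-term memory. \emph{NeurIPS}, 2020.

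\bibitem[Herbster and Warmuth(1998)]{HW98}
M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2), 1998.

\bibitem[Herbster and Warmuth(2001)]{HW01}
M.~Herbster and M.~Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1, 2001.

\bibitem[Koolen et~al.(2012)]{KAW12}
W.~Koolen, D.~Adamskiy and M.~Warmuth. Putting Bayes to sleep. \emph{NIPS}, 2012.

\bibitem[Kothari et~al.(2017)]{KMOW17}
P.~Kothari, R.~Mori, R.~O'Donnell and D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.

\bibitem[O'Donnell(2014)]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Orseau et~al.(2017)]{OLL17}
L.~Orseau, T.~Lattimore and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017.

\bibitem[Robinson and Herbster(2021)]{RH21}
J.~Robinson and M.~Herbster. Improved regret bounds for tracking experts with memory. \emph{NeurIPS}, 2021.

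\bibitem[Vovk(1998)]{Vovk98}
V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56(2), 1998.

\bibitem[Zheng et~al.(2019)]{ZLDW19}
K.~Zheng, H.~Luo, I.~Diakonikolas and L.~Wang. Equipping experts/bandits with long-term memory. \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Put the uniform prior on $\mathcal C$ and let $w_t$ be the posterior law of $i_t$. Then $\prod_t\langle w_t,x_t\rangle$ is the average of $\prod_tx_t(i_t)$ over $\mathcal C$, so $\mathcal R^*\le\log|\mathcal C|$.

Conversely, draw a path uniformly from $\mathcal C$ and let $x_t$ be the indicator of $i_t$. For fixed coins, the products $\prod_tw_t(i_t)$ sum to at most $1$ over all paths. By Jensen's inequality, the expected regret is at least $\log|\mathcal C|$.

There are at most $e^{A+m}$ pools. On a fixed pool, consider the Markov chain that starts each task uniformly and moves to a uniform other member with probability $\kappa$. Since $\kappa/(m-1)\le1-\kappa$, every path with at most $k$ switches has probability at least $e^{A-\mathcal I}$. Hence $|\mathcal C|\le e^{\mathcal I+m}$.

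For the other direction, count the paths with exactly $S$ segments of which the first $m$ use distinct experts. These experts can be chosen in $n!/(n-m)!\ge e^{A-m}m^m$ ways. In Example~\ref{ex:multi}, the other segments contribute a factor $m^{s-m}$. In Example~\ref{ex:track} they contribute $(m-1)^{k+1-m}$, and the switching times contribute $\binom{T-1}{k}\ge e^{(T-1)H(\kappa)}/T$. In both cases $|\mathcal C|\ge e^{\mathcal I-m}/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a path in $\mathcal C$ of finite loss, and a set $U$ of exactly $m$ experts that contains those of the path. Write $z^t$ and $y^t$ for the vectors $z$ and $y$ in Step ii of round $t$. We have $0\le\zl\le\zu\le1$. We also have $z^t(i_t)>0$, because either $\zl>0$ or the path makes no switch. So all denominators in the algorithm are positive.

The update changes $\sum_i\pi(i)$ by
\[
\sum_i\pi(i)\frac{\theta z^t(i)}{1+\theta z^t(i)}\Big(\frac{x_t(i)}{\langle w_t,x_t\rangle}-1\Big),
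\]
which is zero by Step i. Thus $\pi$ remains a probability vector. By concavity of the logarithm, its final value satisfies $\sum_{i\in U}\log(n\pi(i))\le A$.

Define
\[
\psi(z)=\Big(1+\frac1\theta\Big)\log\frac{1+\theta z}{1+\theta},\qquad
\chi(z)=\psi(z)-\log z .
\]
The function $\psi$ is increasing and concave, with $\psi'(0)=1+\theta$. Since $\chi'(z)=(z-1)/(z(1+\theta z))$ and $\chi(1)=0$, the function $\chi$ is nonnegative and decreases on $(0,1]$. For a vector $z$ and an expert $j\in U$, put
\[
\Phi(z,j)=\sum_{i\in U}\psi(z(i))-\log z(j).
\]
The regret in round $t$ is $\log(y^t(i_t)/z^t(i_t))$. The increment of $(1+1/\theta)\log\pi(i)$ in that round is $\psi(y^t(i))-\psi(z^t(i))$. Summing over rounds gives
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\log\frac{x_t(i_t)}{\langle w_t,x_t\rangle}\le\Big(1+\frac1\theta\Big)A+\sum_{t=1}^T\big[\Phi(z^t,i_t)-\Phi(y^t,i_t)\big].
\end{equation}
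We regroup the last sum within each task.

\emph{Ends of a task.} In the first round of a task, $\Phi(z^t,i_t)=m\psi(z_0)-\log z_0\le m\psi(0)+1-\log z_0$. In the last round, $\Phi(y^t,i_t)\ge(m-1)\psi(0)$. The difference is at most $\psi(0)+1-\log z_0=\log m+c_1(\theta)$.

\emph{Transitions.} Let $t<t'$ be successive rounds of one task. Put $y=y^t$, $z=z^{t'}$, $j=i_t$ and $j'=i_{t'}$, so that $z$ is the clipped version of $y$. We bound $\Phi(z,j')-\Phi(y,j)$.

Each $i\in U\setminus\{j\}$ has $z(i)\le y(i)+\zl$, and hence $\psi(z(i))-\psi(y(i))\le(1+\theta)\zl$. These terms add up to at most $\kappa$.

If $j'=j$, the remaining term is $\chi(z(j))-\chi(y(j))$. When $y(j)\le\zu$ it is nonpositive, since $y(j)\le z(j)\le1$. Otherwise $z(j)=\zu$. In both cases it is at most $\chi(\zu)=\psi(\zu)-\log\zu$.

If $j'\ne j$, the remaining terms are $\psi(z(j))-\chi(y(j))-\log z(j')\le\psi(\zu)-\log\zl$.

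\emph{Total.} There are $T-s$ transitions. Since $\zl\le\zu$, the sum of their bounds is largest when there are exactly $k$ switches. Using $\psi(\zu)=-(1+1/\theta)\log(1+\kappa\theta)$, this sum is
\[
(T-s)\big(\kappa+\psi(\zu)\big)-k\log\zl-(T-s-k)\log\zu
=k\log(m-1)+(T-s)H(\kappa)+k\,c_\kappa(\theta),
\]
with $0\log0=0$. Substituting in~\eqref{eq:decomp} proves the theorem.

\emph{Precision.} The bound on transitions holds for arbitrary $y$. So rounding $\pi$ and $z$ to relative precision $2^{-b}$ after each round adds only $O(mT(1+1/\theta)2^{-b})$ to the regret. The algorithm therefore runs in polynomial time in the sense of Section~\ref{sec:problem}, with an additional regret of $o(1)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

In the multitask case we use only the first round of each task, and set all likelihoods to $1$ in the other rounds. We may thus assume that $T=S$ in that case. In both cases, every path with at most $m$ experts and at most $S$ constant stretches then belongs to $\mathcal C$. Put $\alpha_m=S/T$, so that $\alpha_m\to\alpha$. Proposition~\ref{prop:minimax} and~\eqref{eq:regime} give
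\begin{equation}\label{eq:Rstar}
\mathcal R^*=aS+S\log m+TH(\alpha_m)+o(S).
\end{equation}

\subsection{Patterns and Tables}

Fix a rational $\theta>0$, a dyadic rational $\beta\in(0,1]$, an integer $B\ge1$ and a power of two $q\ge2$. Put
\[
\sigma=\frac{\beta(1+\theta)}{1+\beta\theta},\qquad \rho=\frac{\beta}{q(1+\theta)},\qquad M=1+(B-1)\beta .
\]

A \emph{pattern} cuts $[B]$ into intervals and gives each interval a colour in $[q]$. In a random pattern, an interval starts at $1$, and one starts at each $b\ge2$ independently with probability $\beta$. The colours are independent and uniform. The mean number of intervals is $M$. All these probabilities are dyadic, so a random pattern is a function of a uniform element of $\Omega=\mathbb F_2^\nu$ for some $\nu$. We fix such a function.

A \emph{role} is a pair $(b,j)\in[B]\times[q]$. For $\xi\in\Omega$, let $d_{b,j}(\xi)$ be the length of the interval of colour $j$ that starts at $b$ in the pattern of $\xi$, or $0$ if there is none. Let $Q_b$ be the law of $d_{b,j}(\xi)$ for uniform $\xi$. Under $Q_b$ the length is nonzero with probability $\beta/q$, or $1/q$ if $b=1$. A nonzero length is geometric with parameter $\beta$ on $\{1,2,\dots\}$, capped at $B-b+1$.

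Define the distorted law $P_b$ in the same way, except that the length is nonzero with probability $\rho$ and the geometric parameter is $\sigma$. The laws $P_b$ and $Q_b$ have the same support. Put $\mathcal D=q\sum_{b=1}^B\KL(Q_b\|P_b)$.

\begin{lem}\label{lem:kl}
$\limsup_{B\to\infty}\limsup_{q\to\infty}\mathcal D/M\le D_\beta(\theta)$.
\end{lem}

\begin{proof}
For $\beta<1$, the divergence between the two geometric laws is
\[
\log\frac\beta\sigma+\frac{1-\beta}\beta\log\frac{1-\beta}{1-\sigma}=\lambda_\beta(\theta)-\log(1+\theta).
\]
For $\beta=1$, the divergence and the right side are both zero. Capping does not increase the divergence.

As $q\to\infty$, the divergence between Bernoulli laws with means $\beta/q$ and $\rho$, multiplied by $q$, tends to $\beta[\log(1+\theta)-\theta/(1+\theta)]$. The chain rule gives $\limsup_qq\,\KL(Q_b\|P_b)\le\beta D_\beta(\theta)$ for $b\ge2$. For $b=1$, the same computation gives a finite bound that does not depend on $B$. Finally, $(B-1)\beta\le M$ and $M\to\infty$.
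\end{proof}

A \emph{table} is an array with $N$ rows and with $K$ columns for each role. The entries in a column of role $(b,j)$ lie in the support of $P_b$. Let $P$ and $Q$ be the product laws on rows whose marginals in such a column are $P_b$ and $Q_b$. A \emph{random table} has independent rows of law $P$. Given $\ell$, a table is \emph{balanced} if some distribution on its rows agrees with $Q$ on every set of $\ell$ columns.

The next lemma follows the approach of \citet{AH11}. We add a change of measure, which gives the exact exponent.

\begin{lem}\label{lem:balanced}
Fix $\ell$ and $\eta>0$, and let $N=\lfloor e^{K(\mathcal D+\eta)}\rfloor$. For all large $K$, a random table is balanced with probability at least $1/2$.
\end{lem}

\begin{proof}
Let $\mathcal F$ be the space of real functions of a row that are sums of functions of $\ell$ entries. Its dimension is $O(K^\ell)$. If a table is not balanced, the separating hyperplane theorem gives an $f\in\mathcal F$ with $\E_Qf=0$ that is negative on every row of the table.

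Let $f\in\mathcal F$ be any nonzero function with $\E_Qf=0$, and take norms under $Q$. By hypercontractivity on finite product spaces \citep[Chapter~10]{OD14}, we have $\|f\|_4\le C\|f\|_2$, where $C$ depends only on $\ell$ and the smallest atom of the laws $Q_b$. H\"older's inequality gives $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge\|f\|_2/C^2$. On the other hand,
\[
\|f\|_1=2\,\E_Q\max(f,0)\le2\|f\|_2\,Q(f>0)^{1/2}.
\]
Hence $Q(f>0)\ge1/(4C^4)$.

Under $Q$, the variable $\log(dQ/dP)$ is a sum of $K$ independent copies of a bounded variable with mean $\mathcal D$. For large $K$, it exceeds $K(\mathcal D+\eta/2)$ with probability at most $1/(8C^4)$. Therefore
\[
P(f>0)\ge p_0:=\frac{e^{-K(\mathcal D+\eta/2)}}{8C^4}.
\]
The sets $\{f>0\}$ have VC dimension at most $\dim\mathcal F$. By the $\varepsilon$-net theorem \citep{BEHW89}, a sample of size $O(p_0^{-1}\log(1/p_0)\dim\mathcal F)$ meets all those of mass at least $p_0$, with probability at least $1/2$. For large $K$, the number $N$ exceeds this size.
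\end{proof}

Associate with each balanced table a predicate that has one coordinate in $\Omega$ for each column. A tuple satisfies it if applying $d_{b,j}$ to every coordinate of role $(b,j)$ produces a row of the table.

This predicate is $\ell$-wise uniform. Indeed, draw a row from the balancing distribution, and then draw each coordinate uniformly from the preimage of its entry, independently. Any $\ell$ entries are independent with laws $Q_b$, so the corresponding coordinates are independent and uniform.

Let $\Pi$ be the Cartesian product of these predicates over all balanced tables. There are finitely many tables, so $\Pi$ is a single predicate of constant size, and it is again $\ell$-wise uniform. A constraint for $\Pi$ has one \emph{component} for each balanced table. It is satisfied when all its components are.

\subsection{Choice of the Constants}

Suppose that Theorem~\ref{thm:lower} fails. Then there are $\delta>0$ and a polynomial-time learner with $\mathcal R\le\mathcal R^*+(\varphi(a,\alpha)-7\delta)S$ for infinitely many $m$. We restrict attention to these $m$.

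Put $\Lambda(\alpha,y)=-\alpha^{-1}\log(1-\alpha y)$, with $\Lambda(0,y)=y$. In the multitask case, all terms containing $\Lambda$ below are to be omitted. We have
\begin{gather*}
\frac{TH(\alpha_m)}S=\log\frac1{\alpha_m}+(1-\alpha_m)\Lambda(\alpha_m,1),\\
\Lambda(\alpha,1)+\lambda_\alpha(\theta)=\Lambda\Big(\alpha,\frac{1+\theta}{1+\alpha\theta}\Big).
\end{gather*}
Together with~\eqref{eq:Rstar} and~\eqref{eq:aphi}, these identities give
\begin{equation}\label{eq:assumed}
\mathcal R\le S\log\frac m{\alpha_m}+(\Xi^*-7\delta+o(1))S,
\end{equation}
where
\[
\Xi^*=\log(1+\theta^*)+(1-\alpha)\Lambda\Big(\alpha,\frac{1+\theta^*}{1+\alpha\theta^*}\Big).
\]

We choose the constants in the following order. None of them depends on $m$.
\begin{enumerate}
\item Take $\theta$ slightly below $\theta^*$, so that $D_\alpha(\theta)<a$. For tracking take $\beta\in(\alpha,1)$ close to $\alpha$, and for multitask learning take $\beta=1$. Then take $B$ large, and then $q$ large. By continuity and Lemma~\ref{lem:kl}, we can arrange that $\mathcal D/M<a$ and
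\begin{equation}\label{eq:Xi}
\Xi:=\log(1+\theta)+\Big(\frac{B\beta}M-\alpha\Big)\Lambda\Big(\alpha,\frac\sigma\beta\Big)\ge\Xi^*-\delta .
\end{equation}
This fixes $\Omega$. Take $\ell$ from Assumption~\ref{asm:csp}.
\item Take $\eta\in(0,1/4)$ with $-\log(1-\eta)\le\delta$ and $(\mathcal D+\eta)/M<(1-\eta)(1-2\eta)a$.
\item Take $K$ so large that Lemma~\ref{lem:balanced} applies and $\log2+Bq\log(e\sqrt K)\le\delta K/6$. This fixes $N$ and $\Pi$.
\item Take $\Delta$ so large that $Bq|\Omega|^{3/2}\le\eta\sqrt{\Delta K}/10$.
\item Take $\varepsilon>0$ small, as specified in Section~\ref{sec:complete}.
\end{enumerate}
The remaining quantities depend on $m$:
\begin{gather*}
g'=\lceil\eta m\rceil,\qquad g=m-g',\qquad
h=\Big\lceil\frac{S}{(1-2\eta)MKg}\Big\rceil,\qquad G=gh,\qquad V=\lceil G/\Delta\rceil,\\
F=\Big\lfloor\frac S{M|\Omega|}\Big\rfloor,\qquad F'=\lceil S/\sqrt m\,\rceil,\qquad \gamma=\alpha_m/\beta .
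\end{gather*}
Since $S/m\to\infty$, we have $GK=(1+o(1))S/((1-2\eta)M)$. For large $m$ it follows that
\begin{equation}\label{eq:sizes}
\frac1T\le\gamma\le1,\qquad GK\le3S,\qquad (F+F')|\Omega|\le(1-\eta)GK,\qquad mN^h\le n .
\end{equation}
The last inequality holds because, by the choice of $\eta$,
\[
mh\log N\le(1+o(1))\frac{(\mathcal D+\eta)S}{(1-\eta)(1-2\eta)M}<A .
\]

\subsection{The Test}

The test receives an instance for $\Pi$ with $V$ variables and density $\Delta$.

\medskip\noindent\textbf{Step 1: tables.}
Split the first $G$ constraints into $g$ \emph{groups} of size $h$. For each of these constraints, independently draw a random table conditioned on being balanced. Keep only the component of the constraint that belongs to this table. Every column of each of the $G$ tables now carries a literal.

\medskip\noindent\textbf{Step 2: frames.}
A \emph{block} consists of $Bq$ columns with the same literal, one of each role. A \emph{frame} consists of $|\Omega|$ blocks with literals $(v,\zeta)$, where $v$ is fixed and $\zeta$ runs through $\Omega$ in a fixed order.

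For each role and literal, list the columns with that role and literal in uniformly random order. The $i$th frame of $v$ takes the $i$th column from each of the $Bq|\Omega|$ lists that involve $v$, provided that all these lists are long enough. Order the frames by $(v,i)$. If there are fewer than $F+F'$ frames, accept.

Otherwise scan the first $F+F'$ frames. Drop a frame if two of its columns belong to the same group, or if it shares a group with the last frame that was kept. If more than $F'$ frames are dropped, accept. Otherwise retain the first $F$ frames that were kept.

\medskip\noindent\textbf{Step 3: events.}
Each retained block gives $B$ successive \emph{events}. The $b$th of them \emph{offers} the $q$ columns of the block with roles $(b,1),\dots,(b,q)$. There are $J=F|\Omega|B$ events in all. The first takes place in round $1$. Each later round hosts the next event with probability $\gamma$, independently. Let $L$ be the round of the last event. In rounds after $L$, all likelihoods equal $1$. If $L>T$, only the first $T$ rounds are used.

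\medskip\noindent\textbf{Step 4: experts.}
A \emph{main expert} is a group together with a choice of one row in each of its $h$ tables. Suppose that event $e$ offers a column of one of these tables, and that the chosen row has the entry $d\ge1$ in that column. Then the expert has a \emph{spell}, which lasts from the round of event $e$ up to, but not including, the round of event $e+d$. If $e+d>J$, the spell lasts through round $L$. The likelihood of a main expert is
\[
r_{\rm start}=\frac{g}{\gamma q\rho}=\frac{g(1+\theta)}{\alpha_m}
\]
in the first round of a spell, $r_{\rm stay}=1/(1-\gamma\sigma)$ in its later rounds, and $0$ outside spells. In the multitask case every spell lasts one round, and we set $r_{\rm stay}=1$.

There are also $g'$ \emph{backup experts}. At each event, one of them is drawn uniformly and independently. A backup is \emph{on} in round $t$ if it was drawn at one of the $B$ most recent events, including any event in round $t$. Its likelihood is $g'/\gamma$ if it is on and was not on in the previous round. It is $1$ if the backup is on in both rounds, and $0$ if the backup is off.

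By~\eqref{eq:sizes}, we have used $gN^h+g'\le n$ experts. The others have likelihood $0$ up to round $L$.

\medskip\noindent\textbf{Step 5: decision.}
Run the learner on this sequence and compute its wealth $W=\prod_t\langle w_t,x_t\rangle$. All likelihoods are rational and at most $m^{O(1)}$, so $\log W\le Z$ for some integer $Z=m^{O(1)}$. Make $mZ$ runs on the same sequence with independent coins. Accept if $W\ge e^{2\delta S}$ in some run, and reject otherwise.

\medskip
We have $V=\Theta(S)$ and $S\ge m$, so the test has size polynomial in $V$. Its random choices can be made with fair coins up to a negligible error.

\subsection{Random Instances}

We show that a random instance is accepted with probability at most $1/10+o(1)$. On such an instance, the literals of the columns are independent and uniform, and they are independent of the tables.

\medskip\noindent\emph{There are enough frames.}
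Each list in Step 2 has a binomial length with mean $\mu=GK/(V|\Omega|)$, and $\mu\to\Delta K/|\Omega|$. The number of frames is at least $V\mu$ minus the sum of the absolute deviations of all list lengths from $\mu$. This sum has mean at most $VBq|\Omega|\sqrt\mu$. By~\eqref{eq:sizes}, $F+F'\le(1-\eta)V\mu$. By Markov's inequality, there are too few frames with probability at most
\[
\frac{Bq|\Omega|}{\eta\sqrt\mu}\le\frac1{10}+o(1).
\]

\noindent\emph{Few frames are dropped.}
Condition on having enough frames. The law of the array of columns in the first $F+F'$ frames is invariant under permutations of the $GK$ columns of any one role. These permutations together act transitively on the possible arrays. Hence, independently for each role, the columns in the array are a uniform sample without replacement.

By~\eqref{eq:sizes}, at least $\eta GK$ columns of each role remain at every draw. At most $hK$ of them belong to a given group. So each draw falls in a given group with conditional probability at most $1/(\eta g)$. A frame has a constant number of columns, and is therefore dropped with probability $O(1/m)$. The expected number of dropped frames is $O(S/m)=o(F')$. Thus more than $F'$ are dropped with probability $o(1)$.

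\medskip\noindent\emph{Comparison with an ideal experiment.}
The \emph{transcript} lists, for each offered column in order, the index in $[G]$ of its table and its $N$ entries. The likelihoods are determined by the transcript, the event times and the backups drawn.

In the \emph{ideal experiment}, the indices are independent and uniform on $[G]$. The entries of an offered column of role $(b,j)$ are fresh independent draws from $P_b$. Event times and backups are generated as in the test. We claim that the test produces any given transcript with probability at most $e^{\delta S}$ times its ideal probability. Three factors enter.

First, there are at most $\binom{F+F'}{F'}$ possible sets of retained positions. This number is $e^{o(S)}$, since $\log S=O(\log m)$. We take a union bound over these sets.

Second, at any fixed set of positions, the columns of each role are a uniform sample without replacement. A uniform ordering of all $GK$ columns of a role gives any sequence of table indices with probability at most
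\[
\frac{(K!)^G}{(GK)!}\le(e\sqrt K)^G\,G^{-GK}.
\]
Here we used $K!\le e\sqrt K(K/e)^K$ and $(GK)!\ge(GK/e)^{GK}$. So the law of the indices is at most $(e\sqrt K)^G$ times the uniform product law. The same bound holds for any of its marginals.

Third, by Lemma~\ref{lem:balanced}, the joint law of the tables is at most $2^G$ times that of unconditioned random tables. Under the latter law, distinct columns have independent entries. The choice of the columns is independent of the entries.

The product of the three factors is $e^{o(S)}\,2^G(e\sqrt K)^{GBq}$. Since $G\le3S/K$, the choice of $K$ makes it at most $e^{\delta S}$ for large $m$. This proves the claim.

\medskip\noindent\emph{Wealth in the ideal experiment.}
Say that a \emph{collision} occurs when a group is offered twice within one frame or within two successive frames. Set all likelihoods to zero from the first collision on. The transcripts produced by the test have no collision, so this convention does not affect them.

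Fix a round $t\ge2$. Condition on the learner's coins and on the event times, offered indices, backups and likelihoods of the earlier rounds. We check that every $x_t(i)$ has conditional mean at most $1$. This is clear for unused experts, and after the last event or a collision. The other cases are as follows.
\begin{itemize}
\item A main expert outside a spell in round $t-1$ starts one with probability at most $\gamma q\rho/g=1/r_{\rm start}$.
\item A main expert inside a spell in round $t-1$ cannot start another without a collision. The length of its spell is a capped geometric variable. So the spell ends at the next event with conditional probability at least $\sigma$, and it covers round $t$ with probability at most $1-\gamma\sigma$.
\item A backup that was off is drawn with probability $\gamma/g'$. A backup that was on has likelihood at most $1$.
\end{itemize}
In round $1$ the means are at most $1/\gamma\le T$. Since $w_t$ is determined by the conditioning, we obtain $\E W\le T$ in the ideal experiment.

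By Markov's inequality and the comparison above, Step 5 accepts with probability at most
\[
mZ\cdot e^{\delta S}\cdot Te^{-2\delta S}=o(1).
\]

\subsection{Nearly Satisfiable Instances}\label{sec:complete}

Suppose that an assignment $\omega$ violates at most $\varepsilon\Delta V\le2\varepsilon G$ constraints. Fix any outcome of Steps 1 and 2 for which the test has not yet accepted. We construct a path with a large gain $\Gamma=\sum_t\log x_t(i_t)$.

\medskip\noindent\emph{The segments.}
All columns of a block carry the same literal $(v,\zeta)$. The pattern of $\omega_v+\zeta$ cuts the $B$ events of the block into intervals, and these intervals cut the rounds $1,\dots,L$ into segments. An interval of colour $j$ that starts at $b$ is \emph{owned} by the column of role $(b,j)$.

Within a frame, $\omega_v+\zeta$ takes every value in $\Omega$ exactly once. So each frame contains exactly $M|\Omega|$ segments, whatever the assignment is. The total number of segments is $S'=FM|\Omega|$, and $S-O(1)\le S'\le S$.

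The variable $L-1$ is a sum of $J-1$ independent geometric variables with mean $1/\gamma$. Since $J=S'B/M\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:L}
L=\Big(\frac{B\beta}M+o(1)\Big)T
\end{equation}
with probability $1-o(1)$. For tracking we have $B\beta<M$, so~\eqref{eq:L} implies $L\le T$. For multitask learning, $L=S'\le T$ always holds.

\medskip\noindent\emph{The pool and the path.}
Call a table \emph{good} if its constraint is satisfied. By the definition of $\Pi$, a good table has a row whose entry in every column equals $d_{b,j}$ of the value of that column's literal, where $(b,j)$ is the role of the column. In each group, choose the main expert that uses such a row in every good table and any row in the other tables. These $g$ experts and the $g'$ backups form a pool of size $m$.

On a segment owned by a column of a good table, the path follows the chosen expert of that group. This expert has a spell that coincides with the segment. By Step 2, no other spell of the expert overlaps it. A segment of $u$ rounds therefore gains
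\begin{equation}\label{eq:gain}
\log r_{\rm start}+(u-1)\log r_{\rm stay}.
\end{equation}

Call the other segments \emph{bad}. By~\eqref{eq:sizes}, there are at most $2\varepsilon G\cdot KBq\le6\varepsilon BqS$ of them. On a bad segment, the path follows the backup drawn at its first event. This backup is on throughout the segment. After round $L$ the path stays constant. When $L\le T$, the path belongs to $\mathcal C$ and has finite loss.

\medskip\noindent\emph{The cost of bad segments.}
A bad segment gains at least $\log(g'/\gamma)$, unless its backup was already on, in which case its gain is still nonnegative. The exception has probability at most $B/g'$. So the exceptions cost $O(S\log m/m)=o(S)$ in expectation.

Apart from these exceptions, a bad segment of $u$ rounds falls short of~\eqref{eq:gain} by at most
\[
\log\frac{1+\theta}{\beta\eta}+u\log r_{\rm stay}.
\]
The second term vanishes for multitask learning. For tracking, $\E u\le B/\gamma$ and $\log r_{\rm stay}\le\gamma\sigma/(1-\sigma)$. Hence the expected shortfall of a bad segment is at most a constant $C_1$ that does not depend on $m$ or $\varepsilon$.

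We choose $\varepsilon$ so that $6\varepsilon BqC_1\le\delta/10$. By Markov's inequality, the total shortfall is at most $\delta S$ with probability at least $9/10-o(1)$.

\medskip\noindent\emph{Conclusion.}
For tracking, $\log r_{\rm stay}=\alpha_m\Lambda(\alpha_m,\sigma/\beta)$. Sum~\eqref{eq:gain} over the segments, and use~\eqref{eq:L} and~\eqref{eq:Xi}. With probability at least $9/10-o(1)$,
\begin{align*}
\Gamma&\ge S'\log r_{\rm start}+(L-S')\log r_{\rm stay}-\delta S\\
&=S\log\frac m{\alpha_m}+\big(\Xi+\log(1-\eta)-\delta+o(1)\big)S\\
&\ge S\log\frac m{\alpha_m}+(\Xi^*-3\delta-o(1))S .
\end{align*}
Fix a sequence of likelihoods for which this holds. By~\eqref{eq:assumed}, the learner achieves $\E\log W\ge\Gamma-\mathcal R\ge3\delta S$ for large $m$. Since $\log W\le Z$, each run has $\log W\ge2\delta S$ with probability at least $\delta S/Z$. So one of the $mZ$ runs succeeds with probability $1-o(1)$, and the test accepts with probability at least $9/10-o(1)$.

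The test therefore $\varepsilon$-refutes the $\ell$-wise uniform predicate $\Pi$ at density $\Delta$ for infinitely many $V$. This contradicts Assumption~\ref{asm:csp} and proves Theorem~\ref{thm:lower}. \qed

\end{document}
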